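# When Is the Logical Evidence Local? A Sharp Threshold for Subgraph Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph-based relation predictors such as GraIL assume that the evidence for a missing fact lies within a few hops of it. For recursive rules this fails in the worst case. We study when it holds for a typical missing fact. Take any finite set of Horn rules with at most $b$ body atoms, and assume that a fact entailed by the rest of the graph is recorded with conditional probability at least $p$. We bound the proof depth of an entailed missing fact by a branching process that does not depend on the graph. Constant depth therefore recovers all but an $\varepsilon$ fraction of these facts whenever $(1-p)\lambda\le1$, where $\lambda\le b$ is a spectral radius read off the rules. The bound is exact for every unambiguous set of inverse-free path rules. For regular role hierarchies, constant depth suffices at every $p>0$. In the worst case over rule sets, the threshold $p=1-1/b$ is sharp even for non-logical methods. Below it, one fixed set of path rules makes every entity-independent predictor of bounded radius miss a constant fraction of the entailed facts or lose its precision. Finally, for path rules and independent sampling at a known rate, a GraIL model with our recall guarantee can be learned from one incomplete graph without knowing the rules.

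## 1. Introduction

A knowledge graph (KG) records only some of the facts that are true of its entities, and many of the others follow from the recorded ones by logical rules. Rules do not mention particular entities, so a model that captures them can be applied to a graph it has never seen.

Teru et al. (2020) built GraIL on this observation. It scores a candidate fact by running a graph neural network (GNN) on a small subgraph enclosing the two entities, and they showed that it can encode a path rule. The design rests on an assumption that they state but do not analyze: the logical evidence for a fact can be found near that fact. Other models with a fixed number of layers, such as NBFNet (Zhu et al., 2021), depend on it too.

The assumption is in doubt as soon as rules can be chained. Consider

$$\texttt{located\_in}(X,Z)\leftarrow\texttt{located\_in}(X,Y)\wedge\texttt{part\_of}(Y,Z).\tag{1}$$

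To place a museum in a country, we may have to pass through a district, a city and a region. No fixed radius covers every such chain.

However, the long proof is needed only if the graph also fails to place the museum in the region, and in the city. The intermediate conclusions of a proof are facts of the same graph, and each had its own chance of being recorded. This suggests that long proofs are rarely necessary. Two things stand in the way. Proofs branch, so they can have exponentially many places to be deep. They also overlap and depend on each other cyclically, so the proofs that are available depend on which facts are missing.

**Present work.** We assume that the rules have *confidence* $p$: given the rest of the graph, a fact that it entails is present with probability at least $p$. We assume nothing about the size, degrees or shape of the graph.

1. We bound the proof depth of an entailed missing fact, for arbitrary recursive Horn rules (Theorem 1). The bound is attained by every unambiguous set of inverse-free path rules, which gives the exact critical confidence of each such set (Theorem 4).
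2. Linearly recursive rules, and the regular role hierarchies that underlie OWL 2, have shallow proofs at every $p>0$ (Theorems 1 and 2).
3. For path rules in these regimes, a GraIL model of constant size approximates the full recursive closure without false inferences (Corollary 1). A model with the same recall can be learned from one graph sampled independently at a known rate (Theorem 3).
4. For path rules of length at most $b$, we find the exact worst-case fraction of entailed facts that entity-independent predictors of bounded radius can recover, whether or not they use logic (Theorem 5). It equals 1 if and only if $p\ge1-1/b$.

## 2. Related Work

**Rules expressible by GNNs.** Huang et al. (2023) and Qiu et al. (2024) describe the formulas that link-prediction GNNs of fixed depth can express. Pavlović et al. (2024) capture arbitrary sets of path rules when the number of inference steps is bounded. We ask how much is lost by such a bound.

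**Locality.** Zhang and Chen (2018) show that enclosing subgraphs approximate heuristics whose definition discounts long walks geometrically. Entailment has no such discount. A Datalog program is first-order definable only if its recursion is bounded (Ajtai and Gurevich, 1994), and worst-case approximation by nonrecursive queries is also severely limited (Chaudhuri and Kolaitis, 1997).

**Branching processes in inference.** The closest technical precedent is the analysis of the PPSZ satisfiability algorithm (Paturi et al., 2005; Hertli, 2014; see Scheder, 2024). Its critical clause trees yield the recursion (4) below and the value $1-1/b$. That argument adapts to give our coarse bound $Q_k$ for independently sampled facts, and we claim no novelty for this special case. A node of a critical clause tree may be expanded by a clause for any of its ancestors, so the tree does not follow the recursive structure of the rules. Our proof is different. It follows that structure, which the exact thresholds require, and it allows dependent observations. Related recursions describe decoding on locally tree-like random graphs (Luby et al., 1998) and controlled branching processes (Etessami et al., 2012).

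**Learning rules from incomplete data.** Rule miners such as AMIE (Galárraga et al., 2013) select rules by empirical confidence, as our learner does. Kuželka et al. (2018) bound the wrong conclusions of bounded reasoning, whereas our main concern is the correct conclusions it misses. Ge and Juba (2026) study the learning of universal clauses under masking.

## 3. Proposed Approach

We compare a subgraph model with an ideal reasoner that knows the rules, sees the whole observed graph, and may use proofs of any length.

### 3.1 Model Details

**Step 1: rules and proofs.** A graph is a set of facts $(u,r,v)$ over finite sets of entities and relations. Let $\Sigma$ be a finite set of Horn rules over these relations. Each body has between 1 and $b$ atoms and contains the variables of the head. Distinct variables may denote the same entity. A *path rule* $r\leftarrow w$, where $w$ is a nonempty word of relations and their inverses, infers $(u,r,v)$ from a walk from $u$ to $v$ labeled $w$. A *model* of $\Sigma$ is a graph closed under its rules.

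Write $\mathrm{cl}(W)$ for the least model containing a graph $W$. The *depth* of a fact is the number of rounds of parallel rule application needed to obtain it from $W$. It is 0 on $W$ and $\infty$ outside $\mathrm{cl}(W)$.

**Step 2: incomplete graphs.** The observed graph $O$ is random. For $0<p<1$, we say that $\Sigma$ has *confidence* $p$ for $O$ if

$$\Pr\big[x\in O\;\big|\;O\setminus\{x\}=W\big]\ge p\qquad\text{whenever }x\in\mathrm{cl}(W)\setminus W.\tag{2}$$

Throughout, conditional probabilities are constrained only when the condition has positive probability.

The basic example is a *$p$-sample* of a model $G$, which keeps each fact of $G$ independently with probability $p$. Condition (2) also allows nonuniform and correlated omissions, and rules with random exceptions.

We call $\Sigma$ *local at $p$* if for every $\varepsilon>0$ there is a $k$ such that

$$\Pr\big[\mathrm{depth}(x)\le k\;\big|\;x\in\mathrm{cl}(O)\setminus O\big]\ge1-\varepsilon$$

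for every entity set, every $O$ satisfying (2), and every fact $x$.

**Step 3: GNN scoring.** The *$L$-hop enclosing subgraph* of $(u,v)$ is induced by $u$, $v$ and the entities within undirected distance $L$ of both. GraIL labels its nodes so that $u$ and $v$ are identifiable, and applies layers

$$\mathbf h_t^{l}=\mathrm{ReLU}\Big(\mathbf W^l_{\rm self}\mathbf h_t^{l-1}+\sum_{(s,a,t)}\alpha^l_{sat}\mathbf W^l_a\mathbf h_s^{l-1}\Big),$$

where the sum is over edges into $t$ and $\alpha$ is a sigmoid gate. The score is linear in a vector that includes the final state of $v$. We include inverse edges, do not insert the candidate edge, and do not tie the matrices $\mathbf W_a$. As in the theorem of Teru et al., parameters are chosen for a given target relation. A fact is *predicted* if its score is positive.

### 3.2 Training Regime

The learner receives one graph $O$, the rate $p$, a length $L$ and a failure probability $\delta$. Let $H$ be the number of path rules of length at most $L$. For such a rule $\rho=(r\leftarrow w)$ and a triplet $x=(u,r,v)$, let $f_x\in\{0,1\}$ indicate that $O\setminus\{x\}$ contains a $w$-walk from $u$ to $v$. The learner accepts $\rho$ if

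$$\sum_x f_x\,\big(p-\mathbf 1[x\in O]\big)\le\gamma,\qquad\gamma=\sqrt{2(L+1)H|O|/\delta},$$

where $x$ ranges over all triplets with relation $r$. It then compiles the accepted rules into GraIL parameters (Lemma 3). No negative examples are used.

### 3.3 Theoretical Analysis

A *head relation* is one that heads some rule. For any other relation put $q_k(r)=1$ for all $k$. For a head relation put $q_0(r)=0$ and

$$q_{k+1}(r)=\min_{\text{rules with head }r}\ \prod_{i}\big(p+(1-p)\,q_k(r_i)\big),\tag{3}$$

where $r_1,r_2,\dots$ are the relations of the body atoms. By induction $q_k(r)\ge Q_k$, where

$$Q_0=0,\qquad Q_{k+1}=\big(p+(1-p)Q_k\big)^b.\tag{4}$$

A *selection* $\sigma$ picks one rule for each head relation. Let $\mathbf M_\sigma$ be the matrix, indexed by head relations, whose $(r,r')$ entry counts the body atoms with relation $r'$ in the rule picked for $r$. Let $\lambda(\Sigma)$ be the largest spectral radius of any $\mathbf M_\sigma$.

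**Theorem 1.** *Let $\Sigma$ have confidence $p$ for $O$. For every fact $x$ with relation $r$ and every $k\ge0$,*

$$\Pr\big[\mathrm{depth}(x)\le k\;\big|\;x\in\mathrm{cl}(O)\setminus O\big]\ \ge\ q_k(r).$$

*Moreover, $q_k(r)\to1$ for all $r$ if and only if $(1-p)\lambda(\Sigma)\le1$. In that case $\Sigma$ is local at $p$.*

Row sums give $\lambda\le b$, so every rule set is local at $p\ge1-1/b$. Suppose instead that each rule has at most one body atom mutually recursive with its head, as in (1). Then each $\mathbf M_\sigma$ is block triangular, with row sums at most 1 inside the diagonal blocks. Hence $\lambda\le1$, and the rules are local at every $p$.

The proof is in Appendix A. Its key idea is to choose a rule for a missing fact $x$ by looking only at what is derivable without $x$. Recording a derivable fact does not change that set. The choice therefore leaves each premise with at least its usual chance of being recorded.

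Rules that offer many alternative proofs can do better than (3). Transitivity, for instance, has $\lambda=2$. Following Horrocks et al. (2006), call $\Sigma$ a *regular role hierarchy* if the relations can be ordered so that each rule has one of the forms

$$r\leftarrow rr,\qquad r\leftarrow r^{-1},\qquad r\leftarrow w,\qquad r\leftarrow rw,\qquad r\leftarrow wr,$$

where $w$ uses only relations earlier than $r$ and their inverses.

**Theorem 2.** *Every regular role hierarchy is local at every $p\in(0,1)$.*

For path rules, a shallow proof is a short walk, which GraIL can detect.

**Corollary 1.** *Let $\Sigma$ consist of path rules and let $L=b^k$. For each target relation there is an $L$-layer GraIL model on $L$-hop enclosing subgraphs that, on every graph, predicts all facts of that relation with depth at most $k$ and only entailed facts. If $\Sigma$ is local at $p$, one such model predicts each entailed missing fact with conditional probability at least $1-\varepsilon$, for all $O$ satisfying (2).*

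The rules need not be known.

**Theorem 3.** *Let $G$ be any model of a set $\Sigma$ of path rules of length at most $b$. Run the learner on a $p$-sample of $G$ with $L=b^k$. With probability at least $1-\delta-e^{-p|G|/8}$, the following hold.*

1. *On every graph, over any entities, the learned model predicts every fact of depth at most $k$.*
2. *On the training graph it predicts at most $2H\gamma/p$ facts outside $G$.*
3. *Suppose each path rule of length at most $L$ that is not a consequence of $\Sigma$ predicts more than $2\gamma/p$ facts outside $G$ on the training graph. Then the model predicts only entailed facts, on every graph.*

With the other parameters fixed, the bound in part 2 is $O(\sqrt{|G|})$, while about $(1-p)|G|$ facts are missing. By part 1, the recall guarantees of Theorems 1 and 2 carry over to any new graph satisfying (2), however different it is from the training graph.

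### 3.4 Inference Complexity

From (4) we get $1-Q_k\le(b(1-p))^k$. Thus for fixed $b$ and $p>1-1/b$, the radius and the number of layers are polynomial in $1/\varepsilon$. The latent dimension of our construction is exponential in $L$. None of these depends on the graph.

For example, take path rules of length two and hold out each fact with probability $0.1$. Then $Q_2>0.96$. So over 96% of the entailed held-out facts, in expectation, are proved by a walk of length at most four. Such a walk lies in the 3-hop enclosing subgraph, the radius that Teru et al. used in their inductive experiments.

At high confidence a logarithmic radius suffices.

**Proposition 1.** *Let $\Sigma$ have confidence $p$ for $O$, and suppose $\theta=p^b>1/2$. Given $x\in\mathrm{cl}(O)\setminus O$, with probability at least $1-(4\theta(1-\theta))^t$ the fact $x$ can be derived by at most $t$ rule applications. For path rules, such a derivation lies in the $bt$-hop enclosing subgraph.*

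## 4. Limits of Subgraph Reasoning

Two questions remain.

1. **Exactness.** Is (3) the right answer for a given rule set?
2. **Prediction without proof.** When the proof is far away, can a local model still guess the fact from statistical clues?

### 4.1 Exactness

Read a set of inverse-free path rules as a grammar with productions $r\to w$. Call it *unambiguous* if each word of relations has at most one derivation tree from each relation. Leaves may carry any relation.

**Theorem 4.** *Let $\Sigma$ be an unambiguous set of inverse-free path rules. For every $p$, $k$ and head relation $r$, some $O$ satisfying (2) and some fact $x$ with relation $r$ attain equality in Theorem 1. Hence $\Sigma$ is local at $p$ if and only if $(1-p)\lambda(\Sigma)\le1$.*

For example, the rule $r\leftarrow a\,r\,r$ has critical confidence $1/2$. The pair $r\leftarrow a\,r\,r'$ and $r'\leftarrow c\,r$ has $\lambda=(1+\sqrt5)/2$ and critical confidence $(3-\sqrt5)/2$.

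### 4.2 Prediction Without Proof

The *radius-$h$ view* of $(u,v)$ is the subgraph of $O$ induced by the entities within $h$ hops of $u$ or $v$, with $u$ and $v$ marked. A *radius-$h$ predictor* accepts each unobserved triplet $(u,r,v)$ with a probability determined by $r$ and the isomorphism type of this view. It may have unlimited computing power and may be tailored to the distribution of $O$.

Let $Q=\lim Q_k$. This is the extinction probability of a branching process with $\mathrm{Bin}(b,1-p)$ offspring, so $Q<1$ exactly when $p<1-1/b$.

**Theorem 5.** *Let $b\ge2$ and $0<p<1$. For all $h$ and $\varepsilon>0$ there are a set $\Sigma$ of path rules of length at most $b$ and a random model $G$ of $\Sigma$ with the following property. If $O$ is a $p$-sample of $G$ and $n_{\rm miss}=\mathbb E|G\setminus O|$, then*

$$\mathbb E|\mathrm{cl}(O)\setminus O|\ge(1-\varepsilon)\,n_{\rm miss},\qquad n_{\rm miss}>0,$$

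*while the output $P$ of every radius-$h$ predictor satisfies*

$$\mathbb E|P\cap G|\le(\beta+\varepsilon)\,n_{\rm miss}+\varepsilon\,\mathbb E|P\setminus G|.$$

*This holds (a) with $\beta=Q$, and (b) with $\beta=p+(1-p)Q$ and a set $\Sigma$ that depends only on $b$.*

The ideal reasoner recovers almost every missing fact of these graphs. A local predictor that goes beyond the fraction $\beta+\varepsilon$ pays $1/\varepsilon$ false predictions for each further true one. Theorem 1 and Corollary 1 achieve the fraction $Q_k\to Q$ with no false predictions. So $Q$ is the exact worst-case recall of bounded-radius prediction relative to the ideal reasoner. For $b=2$ it is $\min\{1,(p/(1-p))^2\}$. Part (b) shows that one fixed rule set already has the threshold $1-1/b$.

## 5. Conclusion

Under condition (2), the locality assumption behind subgraph reasoning is a theorem whenever $(1-p)\lambda\le1$, and for all regular role hierarchies. Below $p=1-1/b$ it can fail in a way that no entity-independent local architecture repairs.

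Condition (2) is pointwise, and is stronger than high average confidence. Our learner is an explicit test, and we prove nothing about gradient descent. We leave open the thresholds of general ambiguous rule sets, and whether Proposition 1 has an analogue for all $p>1-1/b$.

## A. Proof of Theorem 1

A *clause* is a ground instance of a rule. For a set $\mathcal C$ of clauses, $\mathrm{cl}_{\mathcal C}$ and $\mathrm{depth}_{\mathcal C}$ use only those clauses. A *weight* is a nonnegative function $\mu$ on graphs $W$, with total mass $|\mu|$. It is *$\mathcal C$-admissible* if

$$(1-p)\,\mu(W\cup\{y\})\ge p\,\mu(W)\qquad\text{whenever }y\in\mathrm{cl}_{\mathcal C}(W)\setminus W.\tag{5}$$

This is the insertion tolerance of percolation theory, required only of entailed facts. Condition (2) says that the law of $O$ is admissible for the set of all clauses. Removing clauses preserves admissibility. We first prove two lemmas.

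**Lemma 1.** *Let $\mu$ be $\mathcal C$-admissible.*

*(a) So is its restriction to any event that is closed under adding facts, or that is determined by $\mathrm{cl}_{\mathcal C}(W)$.*

*Suppose also that $x\in\mathrm{cl}_{\mathcal C}(W)$ on the support of $\mu$. Let $\mu_0$ be the restriction of $\mu$ to $\{x\notin W\}$, and let $\mathcal C'$ be $\mathcal C$ without the clauses with head $x$.*

*(b) $|\mu_0|\le(1-p)|\mu|$.*

*(c) $\mu_0$ is a sum of $\mathcal C'$-admissible weights $\nu$. For each $\nu$ there is one clause of $\mathcal C$ with head $x$ whose body lies in $\mathrm{cl}_{\mathcal C'}(W)$ throughout the support of $\nu$.*

**Proof.** (a) If $W$ is in the event, so is $W\cup\{y\}$, and (5) is unchanged. Otherwise the right side of (5) becomes zero.

(b) Sum (5) with $y=x$ over the support of $\mu_0$. This gives $p|\mu_0|\le(1-p)(|\mu|-|\mu_0|)$.

(c) Let $\mu_0(W)>0$. Then $x\notin\mathrm{cl}_{\mathcal C'}(W)$. So any $y\in\mathrm{cl}_{\mathcal C'}(W)\setminus W$ differs from $x$, and $\mu_0$ agrees with $\mu$ at both $W$ and $W\cup\{y\}$. Hence $\mu_0$ is $\mathcal C'$-admissible.

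Split $\mu_0$ according to the value $C$ of $\mathrm{cl}_{\mathcal C'}(W)$. The parts are $\mathcal C'$-admissible by (a). For each nonzero part, some clause of $\mathcal C$ with head $x$ has its body in $C$. Otherwise $C$ would be closed under $\mathcal C$, contain $W$ and omit $x$. ∎

**Lemma 2.** *In the setting of Lemma 1(b), if $x$ has relation $r$, then*

$$\mu\{\mathrm{depth}_{\mathcal C}(x)>k\}\le(1-q_k(r))\,|\mu_0|.$$

**Proof.** If $r$ is not a head relation, then $x\in W$ on the support and both sides vanish. For head relations we use induction on $k$, simultaneously for all $\mathcal C$, $\mu$ and $x$.

**Base case.** For $k=0$ both sides equal $|\mu_0|$.

**Induction step.** Take a part $\nu$ from Lemma 1(c). Let $y_1,\dots,y_m$ be the body of its clause, listed with any repetitions, and let $r_i$ be the relation of $y_i$. Put $\nu_0=\nu$, and let $\nu_i$ be the restriction of $\nu_{i-1}$ to $\{\mathrm{depth}_{\mathcal C'}(y_i)\le k\}$.

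These events are closed under adding facts, so every $\nu_i$ is $\mathcal C'$-admissible. Also $y_i\in\mathrm{cl}_{\mathcal C'}(W)$ on the support of $\nu_{i-1}$. The induction hypothesis and Lemma 1(b) give

$$|\nu_i|\ge\big(1-(1-q_k(r_i))(1-p)\big)|\nu_{i-1}|=\big(p+(1-p)q_k(r_i)\big)|\nu_{i-1}|.$$

By (3), $|\nu_m|\ge q_{k+1}(r)|\nu|$. On the support of $\nu_m$ we have $\mathrm{depth}_{\mathcal C}(x)\le k+1$. Summing over the parts completes the step. ∎

**Proof of Theorem 1.** Restrict the law of $O$ to $\{x\in\mathrm{cl}(W)\}$ and apply Lemma 2. This gives the inequality.

For the limit we use a classical criterion (Harris, 1963, Chapter II). In a Galton–Watson process with finitely many types, the vector of extinction probabilities is the least fixed point of the offspring generating function in the unit cube. If the means are finite and every type is childless with positive probability, this vector is all ones exactly when the mean matrix has spectral radius at most 1.

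For a selection $\sigma$, let $\Phi_\sigma$ be the map in (3) with the selected rule in place of the minimum. It is the generating function of such a process: each body atom with a head relation produces a child with probability $1-p$. The mean matrix is $(1-p)\mathbf M_\sigma$. Let $e_\sigma$ be the extinction vector.

The vectors $q_k$ increase to a fixed point $q$ of $\min_\sigma\Phi_\sigma$. By induction on $k$, $q\le e_\sigma$ for every $\sigma$. If $\sigma$ attains all the minima at $q$, then $q$ is a fixed point of $\Phi_\sigma$, so $q\ge e_\sigma$. Thus $q$ is all ones exactly when every $e_\sigma$ is, that is, when $(1-p)\lambda\le1$. ∎

## B. Proof of Theorem 2

Call $r$ *good* for a rule set if for every $\varepsilon>0$ there is a $k$ with

$$\mu\{k<\mathrm{depth}(x)<\infty\}\le\varepsilon\,\mu\{0<\mathrm{depth}(x)<\infty\}$$

for all entity sets, all facts $x$ with relation $r$, and all $\mu$ admissible for its clauses. Let $\Sigma_r$ consist of the rules whose head is $r$ or earlier. Later rules do not affect $r$, so it suffices to show that $r$ is good for $\Sigma_r$. We use induction along the order.

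**Without transitivity.** Let $\Sigma'$ be $\Sigma_r$ without $r\leftarrow rr$. Given $\eta>0$, choose $k_0$ that works with error $\eta$ for all earlier relations. Consider all clause sets $\mathcal C$ obtained from the clauses of $\Sigma'$ by deleting some with head relation $r$. Let $e_j$ be the least constant such that

$$\mu\{\mathrm{depth}_{\mathcal C}(x)>k_0+j\}\le e_j|\mu_0|$$

for all these $\mathcal C$, all $r$-facts $x$, and all $\mu$ as in Lemma 1(b). Clearly $e_0\le1$.

Take a part $\nu$ from Lemma 1(c). Its clause has at most $b$ premises with earlier relations, and each has $\mathcal C'$-depth above $k_0$ on mass at most $\eta|\nu|$. It has at most one premise with relation $r$. By Lemma 1(b), that premise has $\mathcal C'$-depth above $k_0+j$ on mass at most $e_j(1-p)|\nu|$. Hence $e_{j+1}\le b\eta+(1-p)e_j$, and so $e_j\le b\eta/p+(1-p)^j$. Thus $r$ is good for $\Sigma'$.

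**With transitivity.** Suppose $r\leftarrow rr$ is in $\Sigma_r$. Write $\mathrm{cl}$ and $\mathrm{cl}'$ for closure under $\Sigma_r$ and $\Sigma'$. The $r$-facts of $\mathrm{cl}(W)$ are the transitive closure of those of $\mathrm{cl}'(W)$. Indeed, that transitive closure still satisfies the other rules: one extends the first or last link of a chain, or reverses all its links.

Choose $J$ with $(1-p^2)^J\le\varepsilon$. Choose $k'$ that works for $\Sigma'$ with error $\eta=\varepsilon/(J+2)^2$. Let $x=(u,r,v)$. By Lemma 1(a) we may assume that $\mathrm{cl}(W)$ is a fixed set $C\ni x$ on the support of $\mu$. Put

$$I=\{z\notin\{u,v\}:(u,r,z)\in C\text{ and }(z,r,v)\in C\}.$$

Suppose $|I|>J$. These pairs of facts are disjoint and avoid $x$. By (5), under the normalized $\mu_0$ each of their facts is present with conditional probability at least $p$, given the status of all other facts. So no pair is fully present on mass at most $(1-p^2)^J|\mu_0|$. Elsewhere $\mathrm{depth}(x)\le1$.

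Suppose $|I|\le J$. Split $\mu=\mu^++\mu^-$ according to whether $x\in\mathrm{cl}'(W)$. Both parts are admissible for $\Sigma'$. Under $\mu^+$, the depth of $x$ exceeds $k'$ on mass at most $\eta\,\mu^+\{x\notin W\}$.

Under $\mu^-$ we always have $x\notin W$. A shortest $r$-chain from $u$ to $v$ in $\mathrm{cl}'(W)$ has at most $J+1$ links, all within $I\cup\{u,v\}$. There are at most $(J+2)^2$ possible links. Outside mass $(J+2)^2\eta|\mu^-|$, all of those in $\mathrm{cl}'(W)$ have depth at most $k'$, and then $\mathrm{depth}(x)\le k'+J$. The two exceptional masses sum to at most $\varepsilon|\mu_0|$. ∎

## C. Proofs of Corollary 1 and Theorem 3

**Lemma 3.** *For any set $\mathcal W$ of nonempty words of length at most $L$, some $L$-layer GraIL model gives $(u,v)$ a positive score exactly when a walk from $u$ to $v$ has its label in $\mathcal W$.*

**Proof.** This is the standard prefix construction. Use a basis vector $\mathbf e_w$ for each word of length at most $L$. Start with the vector of the empty word at $u$ and zero elsewhere. This is a linear image of the node labels, so it can be absorbed into the first layer.

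Set the attention parameters to zero, so that $\alpha=1/2$. Put $\mathbf W_{\rm self}=\mathbf I$. Put $\mathbf W_a\mathbf e_w=2\mathbf e_{wa}$ if $|w|<L$, and zero otherwise. By induction, coordinate $w$ of $\mathbf h^l_t$ is positive exactly when $|w|\le l$ and there is a $w$-walk from $u$ to $t$. Every walk of length at most $L$ from $u$ to $v$ lies in the enclosing subgraph. Let the score sum the coordinates of $\mathbf h_v^L$ in $\mathcal W$. ∎

**Proof of Corollary 1.** Let $\mathcal W$ contain the words $w$ of length at most $b^k$ for which $r\leftarrow w$ holds in all models of $\Sigma$. The closure of a graph is a model, so all predictions are entailed. Conversely, unfolding a proof of depth at most $k$ gives an observed walk of length at most $b^k$ with label in $\mathcal W$. ∎

**Proof of Theorem 3.** Fix a candidate rule $\rho$. Put $\xi_x=\mathbf 1[x\in O]$ and

$$Z_\rho=\sum_{x\in G}f_x(\xi_x-p),\qquad F_\rho=\sum_{x\notin G}f_x,$$

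with $x$ ranging over triplets of the head relation. The test statistic is $pF_\rho-Z_\rho$, and $F_\rho$ counts the predictions of $\rho$ outside $G$.

We bound $\mathbb EZ_\rho^2$. Each diagonal term is at most $p$. For $y\ne x$, let $\Delta_yf_x\in\{0,1\}$ be the change in $f_x$ when $\xi_y$ goes from 0 to 1. The variable $f_x$ does not depend on $\xi_x$, nor $f_y$ on $\xi_y$. Averaging over $\xi_x$ and $\xi_y$ therefore gives

$$\mathbb E\big[f_xf_y(\xi_x-p)(\xi_y-p)\big]=p^2(1-p)^2\,\mathbb E[\Delta_yf_x\,\Delta_xf_y]\le p\,\mathbb E[\xi_y\Delta_yf_x].$$

If $\xi_y\Delta_yf_x=1$, then $f_x=1$ and $y$ lies on every witnessing walk. At most $L$ facts $y$ can do so. Hence $\mathbb EZ_\rho^2\le(L+1)p|G|$.

By Chebyshev's inequality, with probability at least $1-\delta$ all $H$ rules satisfy $Z_\rho^2\le(L+1)Hp|G|/\delta$. By Chernoff's bound, $|O|\ge p|G|/2$ except with probability $e^{-p|G|/8}$. When both hold, $|Z_\rho|\le\gamma$ for all $\rho$.

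Every consequence of $\Sigma$ has $F_\rho=0$ and is then accepted, which gives part 1 as in Corollary 1. Every accepted rule has $F_\rho\le2\gamma/p$, which gives parts 2 and 3. ∎

## D. Proof of Proposition 1

Condition on $x\notin O$ and $\mathrm{cl}(O)=C\ni x$. We maintain the set $S$ of facts found to be missing and not yet derived, starting from $\{x\}$. Some clause has its head in $S$ and its body in $C\setminus S$: consider a member of $S$ of least depth. Take the first such clause in a fixed order. This choice is borrowed from critical clause trees.

Inspect its uninspected premises one at a time. If one is missing, add it to $S$ and end the step. Otherwise every premise is observed or already derived, so we derive the head and remove it from $S$. Stop when $x$ is derived.

By (5), each inspection finds an observed fact with conditional probability at least $p$. So each step is a removal with conditional probability at least $\theta$. If the process has not stopped after $2t$ steps, at most $t$ of them were removals. This has probability at most

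$$\Pr[\mathrm{Bin}(2t,\theta)\le t]\le(4\theta(1-\theta))^t.$$

If it has stopped, removals exceed additions by at most one, so at most $t$ clauses were applied. For path rules, the derivation of $x=(u,r,v)$ unfolds to a walk from $u$ to $v$ on at most $bt$ distinct observed facts. All its entities are within $bt$ hops of both ends. ∎

## E. Proof of Theorem 4

Grow a derivation tree from $r$. At level $j<k$, expand each head relation $r'$ by a rule attaining the minimum that defines $q_{k-j}(r')$. At level $k$, expand each head relation by any rule. All other nodes are leaves.

Let $B$ be a directed path that spells the leaves. Each node then carries a fact joining the ends of its subpath. Let $x$ be the fact of the root. Let $O$ consist of $B$ and a $p$-sample of $\mathrm{cl}(B)\setminus B$. Condition (2) holds.

Distinct nodes carry distinct facts. Otherwise some relation would derive itself through rules of length one, contradicting unambiguity. So the inner nodes are observed independently with probability $p$.

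Any proof tree of $x$ from $O$ extends to a proof tree from $B$. This is a derivation tree of the whole word, so it is our tree. Hence $\mathrm{depth}(x)\le k$ exactly when every branch meets an observed node by level $k$. Given that the root is missing, the probability of this event obeys (3) level by level and equals $q_k(r)$. The last claim follows from Theorem 1. ∎

## F. Proof of Theorem 5

We may assume $\varepsilon<1$. Put $\eta=\varepsilon/3$. Choose $K\ge1$, then $J$, and $M\ge3$ so that

$$4(2K+3)^h(1-p)^K\le\eta,\qquad(b^K+1)(1-p^2)^J\le\eta,\qquad\frac2{M-2}\le\varepsilon.$$

**The gadget.** Take the complete ordered $b$-ary tree of height $K$. Identify its leaves with the unit intervals of $[0,b^K]$, and each node $t$ with the union $[\ell_t,\ell'_t]$ of its leaves. The integers $0,\dots,b^K$ are entities, and $0$ and $b^K$ are the *ends*.

Each node has a type $\kappa_t\in\{0,\dots,b\}^2$. The root has type $(0,0)$. The children of a node of type $(i,j)$ have types $(1,i),(2,j),(3,0),\dots,(b,0)$. Each leaf has a value $a_t$ in a finite abelian group $A$, and an inner node has the sum of its children's values.

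Each non-root node contributes the fact $(\ell_t,\mathsf R_{\kappa_t,a_t},\ell'_t)$. Each leaf also has $J$ private *witness* entities $z$, with facts $(\ell_t,\mathsf E_{\kappa_t,a_t},z)$ and $(z,\mathsf F,\ell'_t)$. The number $n_0$ of these facts does not depend on $A$. For $\kappa=(i,j)$ and $\mathbf a\in A^b$, define the word

$$w(\kappa,\mathbf a)=\mathsf R_{(1,i),a_1}\,\mathsf R_{(2,j),a_2}\,\mathsf R_{(3,0),a_3}\cdots\mathsf R_{(b,0),a_b}.$$

The gadget rules are, for all $\kappa\ne(0,0)$ and all values,

$$\mathsf R_{\kappa,a}\leftarrow\mathsf E_{\kappa,a}\,\mathsf F,\qquad\mathsf R_{\kappa,\,a_1+\dots+a_b}\leftarrow w(\kappa,\mathbf a).$$

**Lemma 4.** *Every walk labeled $w(\kappa,\mathbf a)$ consists of the children of one node, which has type $\kappa$ and value $\sum_i a_i$. Hence the gadget is a model of its rules.*

**Proof.** An interior integer $y$ separates two consecutive children of exactly one node. A node that ends at $y$ and is not a last child must be the left one of these. A node that starts at $y$ and is not a first child must be the right one. So consecutive facts of the walk belong to consecutive siblings, and their labels determine the type and value of the parent. The witness rules hold because witnesses are private. ∎

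If every leaf has a witness with both facts observed, all node facts are entailed. This fails with probability at most $b^K(1-p^2)^J$.

The *frame* is the undirected graph with an edge $\{\ell_t,\ell'_t\}$ for every node. A leaf is *far* if both its endpoints are more than $h$ frame steps from the ends. It is *open* if its fact and those of all its non-root ancestors are missing. The gadget is *cut* if it has a far open leaf. Witnesses do not shorten frame distances, so the witnesses of a far leaf are also more than $h$ hops from the ends.

**Lemma 5.** *A $p$-sample of the gadget is cut with probability at least $1-Q-\eta$.*

**Proof.** By (4), an open leaf exists with probability $1-Q_K\ge1-Q$. The frame has degree at most $2K+2$, so at most $4(2K+3)^h$ leaves are not far. Each is open with probability $(1-p)^K$. ∎

Below, a *pattern* records which positions of the construction are observed. It is independent of the random values.

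**Proof of part (a).** Take $A=\mathbb Z_M^m$ with independent uniform leaf values, where $n_0\le\eta(1-p)m$. Add $m$ *output* facts $(0,\mathsf T_{l,c},b^K)$, one for each coordinate $l$, where $c$ is coordinate $l$ of the root value. Add the rules $\mathsf T_{l,c}\leftarrow w((0,0),\mathbf a)$ for which $c$ is coordinate $l$ of $\sum_ia_i$. By Lemma 4 the result $G$ is a model. We have $n_{\rm miss}=(1-p)(m+n_0)$, and

$$\mathbb E|\mathrm{cl}(O)\setminus O|\ge(1-\eta)(1-p)m\ge(1-2\eta)\,n_{\rm miss}.$$

Fix a pattern with a far open leaf $t$ in which output $l$ is missing. Fix all leaf values except coordinate $l$ of $a_t$. The true index $c$ of output $l$ is still uniform.

The only observed facts that depend on the free coordinate lead to witnesses of $t$, and these lie outside the view of $(0,b^K)$. So the acceptance probabilities of the $M$ candidates for output $l$ do not depend on which is true. Among them, the expected number of true predictions is $1/(M-1)$ times the expected number of false ones. Counting all other missing facts as predicted,

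$$\mathbb E|P\cap G|\le n_0+(Q+\eta)(1-p)m+\frac{\mathbb E|P\setminus G|}{M-1}\le(Q+2\eta)\,n_{\rm miss}+\varepsilon\,\mathbb E|P\setminus G|.\qquad∎$$

**Proof of part (b).** We move the hidden information from relations to entities. Let $A$ be trivial. Create a *profile* entity for every $\tau\in\mathbb Z_M^m$, and an *attribute* entity $(l,c)$ for every $l\le m$ and $c\in\mathbb Z_M$. Add the facts $(\tau,\mathsf D,(l,\tau(l)))$, each with $J$ private witnesses for the rule $\mathsf D\leftarrow\mathsf E'\,\mathsf F$.

Take $N$ copies of the gadget. Copy $n$ has its own left end $u_n$. Its right end is identified with an independent uniform profile $\tau_n$. Add the *top* fact $(u_n,\mathsf T,\tau_n)$ and the $m$ *outputs* $(u_n,\mathsf S,(l,\tau_n(l)))$, with rules

$$\mathsf T\leftarrow w((0,0),\mathbf 0),\qquad\mathsf S\leftarrow\mathsf T\,\mathsf D.$$

The rule set depends only on $b$. No $\mathsf R$-fact leaves a profile, so Lemma 4 still applies and the result $G$ is a model.

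There are $N(n_0+1)+M^mm(2J+1)$ facts other than outputs. Taking $m$ large and then $N$ large makes this at most $\eta(1-p)Nm$. An output is entailed if each leaf of its copy, and its $\mathsf D$-fact, has a fully observed witness. This has probability at least $1-\eta$, independently of whether the output is observed. As before, $\mathbb E|\mathrm{cl}(O)\setminus O|\ge(1-2\eta)\,n_{\rm miss}$.

Call a copy *hidden* if it is cut and its top fact is missing. This has probability at least $(1-p)(1-Q-\eta)$, independently of which of its outputs are observed. Put two copies in the same *class* if they have the same pattern, including top fact and outputs, and their observed outputs point to the same attributes.

The number of possible classes does not depend on $N$, and each has positive probability. Given the classes, the profile coordinates of missing outputs are independent and uniform. So for large $N$, the following holds except with probability $\eta(1-p)$: in every class, each such coordinate takes each value with frequency at most $2/M$.

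Condition on all patterns, on the classes, and on the multiset of profiles in each class, and suppose these frequency bounds hold. Fix a class of hidden copies, and fix the profiles of all copies outside it. The profiles inside it are then assigned by a uniform random permutation.

We claim that this permutation does not affect the isomorphism type of the view of any pair $(u_n,(l,c))$. Let $t$ be a far open leaf of the common pattern, and delete its witnesses in every copy of the class. A path from $u_n$ or an attribute reaches the interior of a copy only through an end. So the deleted entities are more than $h$ hops away, and the views are unchanged.

The only node facts that span the interval of $t$ are those of $t$ and its ancestors. These are missing, as is the top fact. Each copy of the class therefore falls into a left part attached to its left end and a right part attached to its profile. The right parts are all isomorphic, and the observed outputs agree. Permuting the interiors of the right parts, while fixing every other entity, gives an isomorphism between the graphs for any two assignments. This proves the claim.

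Consequently, each candidate for a missing output in this class has a fixed acceptance probability, and is true with probability at most $2/M$. Among these candidates, the expected number of true predictions is at most $2/(M-2)$ times the expected number of false ones.

It remains to count the non-output facts, the event that the frequency bounds fail, and the missing outputs of copies that are not hidden. Altogether,

$$\mathbb E|P\cap G|\le\Big(2\eta+1-(1-p)(1-Q-\eta)\Big)(1-p)Nm+\frac{2\,\mathbb E|P\setminus G|}{M-2}.$$

Since $(1-p)Nm\le n_{\rm miss}$, this is at most $\big(p+(1-p)Q+\varepsilon\big)\,n_{\rm miss}+\varepsilon\,\mathbb E|P\setminus G|$. ∎
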